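\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Ub}{\overline{\Upsilon}}

\title{Linear Dynamics in Linear Markov Environments:\\ Logarithmic Regret with Optimal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that follows a load, a price or a target must anticipate a signal that it cannot influence. Al Makdah, Kosut, Sankar and Zou modeled this task by a known linear system, a quadratic cost and an unknown linear Markov process with $d$ features. They gave a regret bound of $\widetilde{\mc O}(T\sqrt{dL})$ for $L$ episodes of length $T$. We determine the optimal regret in their model. A closed-form policy with no tuning parameter has regret $\mc O(dT\log(1+L/d))$, in expectation and with high probability, without any excitation condition. For every nondegenerate plant and all horizons above a constant, we prove a matching lower bound. The two bounds have the same leading constant as $d$ and $L/d$ grow. For stationary environments the optimal regret falls to order $d\log(1+TL/d)$, with no mixing assumption. Finally, we identify the locally minimax coefficient of $\log L$ at each interior environment, and construct one learner that attains it at all of them.
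\end{abstract}

\section{Introduction}
A battery that smooths a net load, or a vehicle that follows a moving target, has simple dynamics and complicated surroundings. The plant can be modeled before deployment, whereas the signal to which it responds has to be learned during operation. Al Makdah, Kosut, Sankar and Zou \cite{AKSZ} formalized this situation by coupling a linear quadratic regulator to an exogenous Markov process whose kernel is linear in known features. They derived the optimal policy and proposed to learn it by least-squares value iteration. Their main result \cite[Theorem III.4]{AKSZ} bounds the regret by $\widetilde{\mc O}(T\sqrt{dL})$, where $d$ is the number of features, $T$ the horizon and $L$ the number of episodes. The bound also depends on the smallest eigenvalue of a regressor covariance and on a projection radius.

This paper shows that the optimal regret is logarithmic in $L$, and computes its leading constant. The excess cost of any controller is the squared error with which it forecasts one linear functional of the future of the environment. In the worst case, direct regression of this functional on the features cannot be improved. At a particular environment it usually can be, because the model forces certain statistics to have mean zero, and these can be used to cancel noise. We determine the best possible performance in both senses.

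\subsection{Related work}
The closest work is \cite{AKSZ}. We know of no better upper bound, and no lower bound, for its model.

\paragraph{Online linear quadratic control}
Foster and Simchowitz \cite{FS} reduced the control of a known system to prediction of the noncausal feedforward input. They obtained regret cubic in the logarithm of the running time, against linear feedback policies and under adversarial disturbances. Lemma \ref{lem:gap}(i) below is a stochastic form of their reduction. Tsiamis et al.\ \cite{TKLBL} obtained logarithmic regret for targets that follow a fixed autoregression. They use one predictor per lag and treat delays as in \cite{JGS}, and we borrow this architecture for periodic environments. These results suggest that logarithmic regret should be possible here. They do not give its dependence on $d$ and $T$, its constant, or a converse. Lower bounds for unknown plants based on the van Trees inequality appear in \cite{ZS}.

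\paragraph{Reinforcement learning with exogenous states}
Linear Markov decision processes admit regret of order $\sqrt L$, up to logarithms \cite{JYWJ}. With finitely many exogenous states, this order is attained without exploration \cite{LCSD}, and it is unavoidable for general rewards \cite{MSR}. Duan and Wainwright \cite{DW} obtain faster rates in continuous spaces under stability and curvature conditions.

\paragraph{Prediction and efficient estimation}
Our basic forecaster is that of Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW}, in the unregularized form of \cite{GGHS}. Bounding leverages by exchangeability goes back to Forster and Warmuth \cite{FW}. Our high-probability argument uses forward and reverse martingales in the manner of \cite{HZC,ACSZ}. Beta priors give regression lower bounds in \cite{Vovk}. For the local result we use semiparametric efficiency theory \cite{Cha,BKRW}, the van Trees inequality \cite{GL} and exponential weights \cite{CL}. We claim none of these tools as new.

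\subsection{Contributions}
\begin{itemize}
\item We lower the regret bound of \cite{AKSZ} from $\widetilde{\mc O}(T\sqrt{dL})$ to $\mc O(dT\log(1+L/d))$. The new bound needs no excitation and no bound on the features or the parameters, and it allows process noise (Theorem \ref{thm:upper}).
\item We show that this rate is optimal for every nondegenerate plant. The minimax regret is $(1+o(1))\Upsilon d\log(L/d)$ as $d$ and $L/d$ grow, for an explicit constant $\Upsilon$ of order $T$ (Theorem \ref{thm:minimax}).
\item For kernels of period $\tau$, we show that the minimax regret has order $d\tau\log(1+TL/(d\tau))$. It is therefore logarithmic in the horizon when the environment is stationary (Theorem \ref{thm:periodic}).
\item For each fixed feature map and horizon, we find the locally minimax coefficient of $\log L$. One learner attains it while keeping the worst-case guarantee (Theorem \ref{thm:local}).
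\end{itemize}

\section{Problem formulation}
In each episode the plant and the environment evolve as
\begin{align}\label{eq:model}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad s_{t+1}\sim\PP_t(\cdot\,|\,s_t),\qquad t=0,\dots,T-1,
\end{align}
where $x_t\in\real^n$, $u_t\in\real^m$, and $s_t$ lies in a Borel set $\mc S\subset\real^p$. The variables $x_0,w_0,\dots,w_{T-1}$ and the path $s_{0:T}$ are independent and square integrable, and $\E w_t=0$. They are drawn afresh from the same laws in every episode. The setting of \cite{AKSZ} has $w_t=0$ and Gaussian $x_0$. An episode costs $\sum_{t=0}^Tc(x_t,s_t,u_t)$, with $u_T=0$. The matrices $A,B$ and the cost are known. The \emph{environment} $\PP$, which consists of the law of $s_0$ and the kernels $\PP_t$, is unknown.

\begin{assumption}{\bf\emph{(Linear Markov process)}}\label{as:lin}
There are a known Borel map $\phi:\mc S\to\real^d$ and unknown vectors $\mu_t$ of finite signed measures such that $\PP_t(\cdot\,|\,s)=\phi(s)^\T\mu_t(\cdot)$ for all $s\in\mc S$. Moreover, $\|s\|\le\delta_s$ on $\mc S$ for a known $\delta_s>0$.
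\end{assumption}

We call an environment \emph{excited} if $\phi$ is bounded and $\Phi_t=\E[\phi(s_t)\phi(s_t)^\T]\succ0$ for every $t$. Up to a rescaling of $\phi$, these are the environments of \cite{AKSZ}.

\begin{assumption}{\bf\emph{(Quadratic cost)}}\label{as:cost}
The stage cost is
\[
c(x,s,u)=\begin{bmatrix}x\\s\\u\end{bmatrix}^\T P\begin{bmatrix}x\\s\\u\end{bmatrix},\qquad
P=\begin{bmatrix}W&F&D\\F^\T&M&H\\D^\T&H^\T&R\end{bmatrix}\succeq0,\qquad R\succ0 .
\]
The pair $(A,B)$ is controllable, and $(A-BR^{-1}D^\T,(W-DR^{-1}D^\T)^{1/2})$ is observable.
\end{assumption}

Both assumptions hold throughout. A \emph{plant constant} is a positive number that depends only on $A,B,P$ and $\delta_s$.

A \emph{learner} chooses square-integrable inputs from its past observations, possibly at random. Superscripts index episodes. Let $\mc G_\ell$ be generated by the first $\ell-1$ episodes and by $(x_0^\ell,s_0^\ell)$. Let $V_0^\ell$ be the expected cost of episode $\ell$ given $\mc G_\ell$, and let $V_t^*$ be the optimal value function when $\PP$ is known. As in \cite{AKSZ}, the regret is
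\[
\mc R(L)=\sum_{\ell=1}^L\Delta_\ell,\qquad \Delta_\ell=V_0^\ell-V_0^*(x_0^\ell,s_0^\ell).
\]

\begin{remark}{\bf\emph{(On the cross term $D$)}}
For $D=0$, our observability condition is the one in \cite{AKSZ}. For $D\ne0$, it is the standard condition for the exponential decay of the closed loop, on which the analysis of \cite{AKSZ} also relies. Observability of $(A,W^{1/2})$ alone does not give that decay. For $A=B=1$ and $c=(2x+u)^2$, the optimal closed loop contracts only by the factor $1/(4T+1)$ over an episode.
\end{remark}

\section{Main results}
We first express the suboptimality of a learner as a forecasting error and give an algorithm. We then bound its regret and show that the bound is optimal. The last two subsections treat periodic kernels and individual environments.

\subsection{Suboptimality as a forecasting error}
Starting from $G_T=W$ and $X_T=F$, define for $t<T$
\begin{align*}
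\Sigma_t&=R+B^\T G_{t+1}B, & K_t&=-\Sigma_t^{-1}(B^\T G_{t+1}A+D^\T), & A_t&=A+BK_t,\\
G_t&=W+A^\T G_{t+1}A-K_t^\T\Sigma_tK_t, & X_t&=F+K_t^\T H^\T .
\end{align*}
Every input can be written in exactly one way as
\begin{align}\label{eq:input}
u_t=K_tx_t-\Sigma_t^{-1}H^\T s_t-\Sigma_t^{-1/2}y_t,\qquad y_t\in\real^m .
\end{align}
We regard $y_t$ as a forecast of the vector $z_t$ defined by
\begin{align}\label{eq:z}
\eta_T=X_Ts_T,\qquad \eta_t=A_t^\T\eta_{t+1}+X_ts_t,\qquad z_t=\Sigma_t^{-1/2}B^\T\eta_{t+1}.
\end{align}
Unrolling the recursion gives
\[
z_t=\sum_{j\ge1}\Gamma_{t,j}s_{t+j},\qquad \Gamma_{t,j}=\Sigma_t^{-1/2}(A_{t+j-1}\cdots A_{t+1}B)^\T X_{t+j},
\]
with $\Gamma_{t,j}=0$ for $j>T-t$. Let $f_t(s)=\E[z_t\,|\,s_t=s]$, computed from the kernels. By Assumption \ref{as:lin}, the conditional mean of any bounded function of $s_{t+1:T}$ is linear in $\phi(s_t)$. Hence $f_t(s)=\Theta_t^\T\phi(s)$ for some $\Theta_t\in\real^{d\times m}$.

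\begin{lemma}{\bf\emph{(Suboptimality and decay)}}\label{lem:gap}
\begin{enumerate}
\item[(i)] Every learner satisfies $\Delta_\ell=\E\big[\sum_{t<T}\|y_t^\ell-f_t(s_t^\ell)\|^2\,\big|\,\mc G_\ell\big]$.
\item[(ii)] The gain $K_t$ converges to a limit $K_\infty$ as $T-t\to\infty$. There are plant constants $\alpha$ and $\rho<1$ with $\|A_{t+j-1}\cdots A_t\|\le\alpha\rho^j$ and $\|\Gamma_{t,j}\|\le\alpha\rho^j$.
\item[(iii)] If $F+K_\infty^\T H^\T\ne0$, there are a unit vector $v$ and plant constants $\gamma$ and $j_0\le T_1$ such that $\|\Gamma_{t,j_0}v\|\ge\gamma$ whenever $T-t\ge T_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:gap}. We call the plant \emph{nondegenerate} if $F+K_\infty^\T H^\T\ne0$. This holds for every tracking cost with $H=0$ and $F\ne0$. When it fails, the steady-state controller has no use for a forecast.

Our bounds are stated in terms of
\begin{align}\label{eq:ups}
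r_t=\max_{\|v_j\|\le\delta_s}\Big\|\sum_j\Gamma_{t,j}v_j\Big\|,\qquad
\overline r_t=\delta_s\sum_j\|\Gamma_{t,j}\|,\qquad
\Upsilon=\sum_{t<T}r_t^2,\qquad \Ub=\sum_{t<T}\overline r_t^{\,2}.
\end{align}
Both $z_t$ and $f_t(s)$ have norm at most $r_t\le\overline r_t$. By Lemma \ref{lem:gap}(ii), $\Upsilon\le\Ub\le T\alpha^2\delta_s^2/(1-\rho)^2$.

\subsection{Learning the feedforward input}
When an episode ends, its targets $z_t$ can be computed exactly from \eqref{eq:z}. Algorithm \ref{alg} regresses them on the features. We write $\dagger$ for the pseudoinverse and $\clip_t$ for the projection onto the centered ball of radius $\overline r_t$.

\begin{algorithm}
\caption{Feedforward regression}\label{alg}
\begin{algorithmic}[1]
\State $\Lambda_t\gets0_{d\times d}$ and $b_t\gets0_{d\times m}$ for $t=0,\dots,T-1$
\For{episode $\ell=1,2,\dots$}
 \For{step $t=0,\dots,T-1$}
  \State Observe $x_t^\ell,s_t^\ell$ and set $\Lambda_t\gets\Lambda_t+\phi(s_t^\ell)\phi(s_t^\ell)^\T$
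  \State Apply the input \eqref{eq:input} with $y_t^\ell=\clip_t\big(b_t^\T\Lambda_t^\dagger\phi(s_t^\ell)\big)$
 \EndFor
 \State Observe $s_T^\ell$ and compute $z_{T-1}^\ell,\dots,z_0^\ell$ from \eqref{eq:z}
 \State $b_t\gets b_t+\phi(s_t^\ell)(z_t^\ell)^\T$ for $t=0,\dots,T-1$
\EndFor
\end{algorithmic}
\end{algorithm}

In each episode the algorithm follows a deterministic policy $u_t=\pi_t^\ell(x_t,s_t)$. Its work per step does not grow with $\ell$. The current feature enters $\Lambda_t$ before its target is known, which shrinks the forecast at unfamiliar states and takes the place of regularization.

\begin{remark}{\bf\emph{(Input-to-state stability)}}
Every learner constructed in this paper has $\|y_t\|\le\overline r_t$. When $w_t=0$, equation \eqref{eq:input} and Lemma \ref{lem:gap}(ii) therefore give $\|x_t\|\le\alpha\rho^t\|x_0\|+C$ in every episode, for a plant constant $C$. The stability guarantee of \cite{AKSZ} is thus retained.
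\end{remark}

\subsection{Regret analysis}
Let $\beta_L=\sum_{\ell=1}^L\min\{1,d/\ell\}$. Comparison with an integral gives $\beta_L\le2d\log(1+L/d)$, and also $\beta_L\le d+d\log(L/d)$ when $L\ge d$.

\begin{theorem}{\bf\emph{(Regret bound)}}\label{thm:upper}
In every environment, Algorithm \ref{alg} satisfies
\begin{align}\label{eq:mean}
\E\Delta_\ell\le\Upsilon\min\{1,d/\ell\},\qquad \E\mc R(L)\le\Upsilon\beta_L .
\end{align}
For any $\delta\in(0,1)$ and $\varepsilon\in(0,1/2]$, with probability at least $1-\delta$,
\begin{align}\label{eq:hp}
\mc R(L)\le(1+4\varepsilon)\Upsilon\beta_L+\frac{34}{\varepsilon}\,\Ub\log\frac2\delta .
\end{align}
In particular, $\mc R(L)\le CT\big(d\log(1+L/d)+\log(2/\delta)\big)$ with this probability, for a plant constant $C$.
\end{theorem}

Appendix \ref{app:upper} contains the proof. The theorem improves on \cite[Theorem III.4]{AKSZ} in three ways. First, the growth in $L$ is logarithmic. Since $d\log(1+L/d)\le\sqrt{dL}$, nothing is lost in the dependence on $d$. Second, no covariance eigenvalue, feature norm or parameter norm appears. Third, the policy of episode $\ell$ is $\epsilon$-optimal in expectation once $\ell\ge\Upsilon d/\epsilon$. This takes $\mc O(dT/\epsilon)$ episodes, against $\widetilde{\mc O}(dT^2/\epsilon^2)$ in \cite{AKSZ}. The proofs of \eqref{eq:mean} and \eqref{eq:hp} use neither controllability nor observability, which serve only to give $\Ub=\mc O(T)$.

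For the converse, fix the plant and define the minimax regret
\begin{align}\label{eq:M}
\mc M(d,T,L)=\sup_{\mc S,\phi}\ \inf_{\text{learner}}\ \sup_{\PP}\ \E\mc R(L).
\end{align}
Here $\phi$ has $d$ components and $\|\phi\|\le1/\sqrt d$, and $\PP$ ranges over the excited environments for $(\mc S,\phi)$. The lower bounds thus hold within the class of \cite{AKSZ}.

\begin{theorem}{\bf\emph{(Minimax regret)}}\label{thm:minimax}
For every nondegenerate plant there are plant constants $c,C,T_0$ such that, for all $d,L\ge1$ and $T\ge T_0$,
\begin{align}\label{eq:rate}
c\,dT\log(1+L/d)\le\mc M(d,T,L)\le C\,dT\log(1+L/d).
\end{align}
Moreover, uniformly in $T\ge T_0$,
\begin{align}\label{eq:sharp}
\frac{\mc M(d,T,L)}{\Upsilon d\log(L/d)}\longrightarrow1\qquad\text{as }\min\{d,L/d\}\to\infty .
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:minimax}. It also shows that order $dT/\epsilon$ episodes are needed for $\epsilon$-optimality when $\epsilon/T$ is small.

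The constant in \eqref{eq:sharp} does not follow from a lower bound for regression. The $T$ regressions share one Markov path, and a learner can exploit this. We use an environment in which one coin toss determines the next $k$ states, in the directions to which the plant is most sensitive. Only $2k-2$ features are spent on remembering the toss. Every other feature carries its own unknown coin.

\subsection{Periodic and stationary environments}
The factor $T$ in \eqref{eq:rate} arises because the $T$ kernels are unrelated. Say that an environment has period $\tau\in\{1,\dots,T\}$ if $\PP_{t+\tau}=\PP_t$ whenever $t+\tau<T$. Define $\mc M_\tau$ as in \eqref{eq:M}, with $\PP$ restricted to period $\tau$. Then $\mc M_T=\mc M$.

\begin{theorem}{\bf\emph{(Periodic environments)}}\label{thm:periodic}
For all $d,T,L\ge1$ and $\tau\le T$,
\[
\mc M_\tau(d,T,L)\le\frac{6\alpha^2\delta_s^2}{(1-\rho)^3}\,d\tau\log\Big(1+\frac{TL}{d\tau}\Big).
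\]
If the plant is nondegenerate and $\min\{T,d\tau\}\ge T_0$, then $\mc M_\tau(d,T,L)\ge c\,d\tau\log(1+TL/(d\tau))$.
\end{theorem}

Appendix \ref{app:periodic} gives the learner and the proof. Neither mixing nor excitation is used in the upper bound. For $\tau=L=1$, it gives regret $\mc O(d\log(1+T/d))$ along a single trajectory. This learner needs an optimal design for the known feature set, which is computed offline.

\subsection{The optimal constant at a given environment}
Fix $T$, $\mc S$, $\phi$ and an excited environment $\PP$. Let $L^2$ be the space of square-integrable functions of the path $s_{0:T}$. Let $\Pi_k$ be the orthogonal projection in $L^2$ onto the span of the components of $\phi(s_k)$. For $k<T$ and bounded scalar functions $a(s_{0:k})$ and $g(s_{k+1})$, put
\begin{align}\label{eq:zeta}
\zeta_{k,a,g}=(a-\Pi_ka)(g-\Pi_kg).
\end{align}
Assumption \ref{as:lin} gives $\Pi_kg=\E[g\,|\,s_{0:k}]$, and so $\E[\zeta_{k,a,g}\,|\,s_{0:k}]=0$. Let $\mc N$ be the closed linear span of these variables. Define
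\begin{align}\label{eq:C}
\psi_t=\Phi_t^{-1/2}\phi(s_t)\big(z_t-f_t(s_t)\big)^\T,\qquad
\mc C(\PP)=\sum_{t<T}\E\|\psi_t-\Pi_{\mc N}\psi_t\|_{\mathrm F}^2,
\end{align}
where the projection $\Pi_{\mc N}$ onto $\mc N$ acts entrywise. Thus $\psi_t$ is the noise of direct regression, and $\mc C(\PP)$ measures the part of it that the variables \eqref{eq:zeta} cannot cancel. Note that $\mc C(\PP)\le\sum_t\E\|\psi_t\|_{\mathrm F}^2\le\Upsilon d$.

Let $\mc U_\varepsilon(\PP)$ be the set of environments $\PP'$ with the same features and initial law that satisfy $(1-\varepsilon)\PP_t\le\PP'_t\le(1+\varepsilon)\PP_t$ for all $t$. Let $\nu_t$ be the law of $s_t$. We call $\PP$ \emph{interior} if it is excited and, for some $\kappa>0$, $\PP_t(\cdot\,|\,s)\ge\kappa\nu_{t+1}$ for all $s$ and $t$.

Interior environments are dense among excited ones in total variation. Indeed, the kernels $(1-\kappa)\PP_t+\kappa\nu_{t+1}$ give the same marginals, and they are linear in $\phi$ because $1=\phi(s)^\T\mu_t(\mc S)$.

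\begin{theorem}{\bf\emph{(Locally optimal regret)}}\label{thm:local}
Let $\phi$ be bounded. There is a learner, depending on neither $\PP$ nor $L$, that satisfies $\E\mc R(L)\le\Upsilon\beta_L+6\Ub$ in every environment, and
\begin{align}\label{eq:locup}
\lim_{\varepsilon\downarrow0}\ \limsup_{L\to\infty}\ \sup_{\PP'\in\mc U_\varepsilon(\PP)}\frac{\E_{\PP'}\mc R(L)}{\log L}\le\mc C(\PP)
\end{align}
at every excited $\PP$. Conversely, for every interior $\PP$ and every $\varepsilon>0$,
\begin{align}\label{eq:loclow}
\liminf_{L\to\infty}\ \inf_{\mathrm{learner}}\ \sup_{\PP'\in\mc U_\varepsilon(\PP)}\frac{\E_{\PP'}\mc R(L)}{\log L}\ge\mc C(\PP).
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:local}. Unlike \eqref{eq:sharp}, this result is exact for each $d$ and each feature map. A neighborhood is needed in \eqref{eq:loclow}, since a learner that guesses $\PP$ has no regret at $\PP$. The result is asymptotic, and we do not quantify how large $L$ must be before this learner improves on Algorithm \ref{alg}.

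\section{Analytical Example}
Consider the storage model $x_{t+1}=x_t+u_t$ with cost $(x-s)^2+2u^2$. As $T-t\to\infty$, we have $G_t\to2$, $\Sigma_t\to4$, $A_t\to1/2$ and $\Gamma_{t,j}\to-2^{-j}$. Hence $\Upsilon/T\to\delta_s^2$. By Theorem \ref{thm:minimax}, the minimax regret is $(1+o(1))\,\delta_s^2\,dT\log(L/d)$ as $d$, $T$ and $L/d$ grow.

Now take an excited environment in which the states happen to be independent with variance $\sigma^2$. Choose an orthonormal basis of the feature span whose first element is the constant $1$. Up to an orthogonal transformation, the entries of $\psi_t$ are
\[
e(s_t)\sum_j\Gamma_{t,j}(s_{t+j}-\E s_{t+j}),
\]
where $e$ runs over this basis. The terms with $e\ne1$ and $j\ge2$ have the form \eqref{eq:zeta}. The other terms are orthogonal to $\mc N$. Therefore
\[
\mc C(\PP)=\sigma^2\sum_{t<T}\Big(d\,\Gamma_{t,1}^2+\sum_{j\ge2}\Gamma_{t,j}^2\Big),\qquad
\frac{\mc C(\PP)}{T}\longrightarrow\sigma^2\Big(\frac d4+\frac1{12}\Big).
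\]
Without the projection in \eqref{eq:C}, the limit would be $\sigma^2d/3$. At this environment the optimal learner pays the factor $d$ only for the one-step forecast.

\section{Conclusion}
For a known nondegenerate plant in an unknown linear Markov environment, the minimax regret has order $dT\log(1+L/d)$. We found its leading constant, its analogue for periodic kernels, and the locally optimal constant at every interior environment. We have not determined the minimax constant for small $d$ or for stationary kernels, nor the local constant at environments that are not interior. The case of unknown $A$ and $B$ is not addressed here.

\appendices

\section{Proof of Lemma \ref{lem:gap}}\label{app:gap}
(i) Put $h_t(s)=\E[\eta_t\,|\,s_t=s]$ and $\overline h_t(s)=\E[\eta_{t+1}\,|\,s_t=s]$. Then $h_t=A_t^\T\overline h_t+X_ts$ and $f_t=\Sigma_t^{-1/2}B^\T\overline h_t$. As in \cite{AKSZ}, we show by backward induction that
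\[
V_t^*(x,s)=x^\T G_tx+2h_t(s)^\T x+q_t(s),
\]
with $G_t\succeq0$ and $q_t$ bounded. This holds at $t=T$. Assume it at $t+1$, and let $Q_t^*$ be the optimal state-action value function. Up to bounded functions of $s$ alone,
\begin{align*}
Q_t^*(x,s,u)&=c(x,s,u)+(Ax+Bu)^\T G_{t+1}(Ax+Bu)+2\overline h_t(s)^\T(Ax+Bu)\\
&=\|\Sigma_t^{1/2}(u-u^*)\|^2+x^\T G_tx+2\big(A_t^\T\overline h_t(s)+X_ts\big)^\T x,
\end{align*}
where $u^*=K_tx-\Sigma_t^{-1}(H^\T s+B^\T\overline h_t(s))$. Minimizing over $u$ gives the claimed form, and $G_t\succeq0$ because $V_t^*\ge0$.

For the input \eqref{eq:input} we obtain $Q_t^*(x_t,s_t,u_t)-V_t^*(x_t,s_t)=\|y_t-f_t(s_t)\|^2$. The left side is the conditional mean of $c(x_t,s_t,u_t)+V_{t+1}^*(x_{t+1},s_{t+1})-V_t^*(x_t,s_t)$ given the history up to $u_t$. Summing over $t$ proves (i).

(ii) The substitution $u=u'-R^{-1}D^\T x$ removes the cross term and leaves $G_t$ and $A_t$ unchanged. For a controllable and observable problem without cross term, the Riccati iteration converges from any positive semidefinite matrix, and the limiting closed loop has spectral radius below one \cite[Proposition 4.4.1]{Ber}. So $K_t,\Sigma_t,X_t,A_t$, which depend only on $T-t$, converge to limits $K_\infty,\Sigma_\infty,X_\infty,A_\infty$.

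Choose $\rho<1$ and an induced norm in which $A_\infty$ has norm less than $\rho$. In this norm, $A_t$ has norm at most $\rho$ for all but finitely many values of $T-t$. This bounds the products. The bound on $\Gamma_{t,j}$ follows after enlarging $\alpha$, since $\Sigma_t\succeq R$ and $X_t$ is bounded.

(iii) For fixed $j$, the matrix $\Gamma_{t,j}$ converges to $\Sigma_\infty^{-1/2}(A_\infty^{j-1}B)^\T X_\infty$. The pair $(A_\infty,B)$ is controllable and $X_\infty\ne0$. Hence this limit is nonzero for some $j_0\le n$, and the claim follows. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
If $\Upsilon=0$, then $y_t=f_t=0$ and there is no regret. We assume $\Upsilon>0$ from now on. The following inequality is known \cite{Vovk,AW,GGHS}. We prove it in the form that we need.

\begin{lemma}{\bf\emph{(Pathwise regression bound)}}\label{lem:vaw}
Let $\phi_i\in\real^d$, let $z_i$ be vectors, and let $\Lambda_0\succeq0$. Put $\Lambda_i=\Lambda_0+\sum_{k\le i}\phi_k\phi_k^\T$, $b_i=\sum_{k\le i}\phi_kz_k^\T$ and $\widehat y_i=b_{i-1}^\T\Lambda_i^\dagger\phi_i$. For every $\Theta$ and $N$,
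\[
\sum_{i\le N}\big(\|\widehat y_i-z_i\|^2-\|\Theta^\T\phi_i-z_i\|^2\big)\le\tr(\Theta^\T\Lambda_0\Theta)+\sum_{i\le N}\|z_i\|^2\phi_i^\T\Lambda_i^\dagger\phi_i .
\]
\end{lemma}
\begin{proof}
By summing over coordinates, we may take $z_i$ scalar. Since $b_i$ lies in the range of $\Lambda_i$,
\[
\Psi_i:=\max_\theta\,(2\theta^\T b_i-\theta^\T\Lambda_i\theta)=b_i^\T\Lambda_i^\dagger b_i .
\]
Taking $\theta=\Lambda_i^\dagger b_{i-1}$ in the definition of $\Psi_{i-1}$ gives $\Psi_{i-1}\ge b_{i-1}^\T\Lambda_i^\dagger b_{i-1}+\widehat y_i^2$. Expanding $b_i=b_{i-1}+\phi_iz_i$ in $\Psi_i$ then yields
\[
\widehat y_i^2-2z_i\widehat y_i\le\Psi_{i-1}-\Psi_i+z_i^2\phi_i^\T\Lambda_i^\dagger\phi_i .
\]
Sum over $i$, and use $\Psi_0=0$ and $-\Psi_N\le\Theta^\T\Lambda_N\Theta-2\Theta^\T b_N$.
\end{proof}

\emph{Bound in expectation.} Fix $t$ and $\ell$. Write $\phi_i=\phi(s_t^i)$, $f^i=f_t(s_t^i)$ and $\Lambda=\sum_{i\le\ell}\phi_i\phi_i^\T$. The $\ell\times\ell$ matrix $\Pi_{ik}=\phi_i^\T\Lambda^\dagger\phi_k$ is an orthogonal projection of rank at most $d$. Put $\lambda_t^\ell=\Pi_{\ell\ell}\in[0,1]$. Then $\sum_i\Pi_{\ell i}^2=\lambda_t^\ell$ and $\sum_i\Pi_{\ell i}\phi_i=\phi_\ell$.

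Since $f_t$ is linear in $\phi$, the forecast before clipping satisfies
\[
\widehat y_t^\ell-f^\ell=\sum_{i<\ell}\Pi_{\ell i}(z_t^i-f^i)-\Pi_{\ell\ell}f^\ell .
\]
Given $s_t^1,\dots,s_t^\ell$, the vectors $z_t^i-f^i$ are independent and centered, with second moments at most $r_t^2$. The conditional mean square of the display is therefore at most $r_t^2\sum_{i\le\ell}\Pi_{\ell i}^2=r_t^2\lambda_t^\ell$. Clipping does not increase the error.

The paths are independent and identically distributed, so $\E\lambda_t^\ell=\E\,\tr(\Pi)/\ell\le\min\{1,d/\ell\}$. Lemma \ref{lem:gap}(i) now gives \eqref{eq:mean}.

\emph{Bound in probability.} Stack $y_t^\ell$, $z_t^\ell$ and $f_t(s_t^\ell)$ over $t$ into vectors $\mathbf y^\ell,\mathbf z^\ell,\mathbf f^\ell$. Each has squared norm at most $\Ub$. Let
\begin{align}\label{eq:Y}
Y_\ell=\|\mathbf y^\ell-\mathbf z^\ell\|^2-\|\mathbf f^\ell-\mathbf z^\ell\|^2
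=\langle\mathbf y^\ell-\mathbf f^\ell,\ \mathbf y^\ell+\mathbf f^\ell-2\mathbf z^\ell\rangle .
\end{align}
The vector $z_t^\ell-f_t(s_t^\ell)$ is centered given the history at step $t$. Hence $\E[Y_\ell\,|\,\mc G_\ell]=\Delta_\ell$. Also $|Y_\ell|\le4\Ub$, and $\E[Y_\ell^2\,|\,\mc G_\ell]\le16\Ub\Delta_\ell$ by the Cauchy--Schwarz inequality.

Take $\eta=\varepsilon/(16\Ub)$. From $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\E[e^{-\eta Y_\ell}\,|\,\mc G_\ell]\le e^{-\eta(1-\varepsilon)\Delta_\ell}$. Iterating this and applying Markov's inequality shows that, with probability at least $1-\delta/2$,
\begin{align}\label{eq:fwd}
(1-\varepsilon)\mc R(L)\le\sum_{\ell\le L}Y_\ell+\frac{16\Ub}{\varepsilon}\log\frac2\delta .
\end{align}

Apply Lemma \ref{lem:vaw} at each $t$, with $\Lambda_0=0$ and $\Theta=\Theta_t$. Clipping does not increase the distance to $z_t^\ell$, so
\[
\sum_{\ell\le L}Y_\ell\le\Upsilon\sum_{\ell\le L}U_\ell,\qquad U_\ell=\Upsilon^{-1}\sum_tr_t^2\lambda_t^\ell\in[0,1].
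\]
Let $\mc E_\ell$ consist of the events determined by the $L$ paths that are invariant under permutations of the first $\ell$ paths. The variables $U_{\ell+1},\dots,U_L$ are $\mc E_\ell$-measurable. Averaging over permutations gives $\E[U_\ell\,|\,\mc E_\ell]\le\min\{1,d/\ell\}$. By convexity,
\[
\E[e^{\varepsilon U_\ell}\,|\,\mc E_\ell]\le\exp\big((e^\varepsilon-1)\min\{1,d/\ell\}\big).
\]
Conditioning on $\mc E_1,\mc E_2,\dots$ in turn yields $\E\exp(\varepsilon\sum_\ell U_\ell)\le\exp(\varepsilon(1+\varepsilon)\beta_L)$. So, with probability at least $1-\delta/2$,
\[
\sum_{\ell\le L}U_\ell\le(1+\varepsilon)\beta_L+\varepsilon^{-1}\log(2/\delta).
\]
Combine this with \eqref{eq:fwd}. Since $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$ and $17/(1-\varepsilon)\le34$, we obtain \eqref{eq:hp}. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
Let $\mc S$ be a union of $d$ centered spheres with distinct radii $a_i\delta_s$, where $a_i\in[1/2,1]$. We call $i$ the \emph{label} of a state on sphere $i$, and let $\phi$ be $d^{-1/2}$ times the indicator vector of the label. A state is specified by its label and its direction. Every kernel that depends on the current state only through its label satisfies Assumption \ref{as:lin}. The environment is excited if every label has positive probability at every time.

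Our environments are driven by coins, where coin $e$ takes the values $\pm1$ and has mean $\theta_e\in(-1,1)$. A random \emph{schedule}, whose law does not depend on $\theta$, says which coin, if any, is tossed at each transition of each episode. The tosses are independent given $\theta$ and the schedule. Each state is a function of the schedule and the tosses made so far.

We draw the numbers $(1+\theta_e)/2$ independently from the law $\mathrm{Beta}(b/2,b/2)$, with $b>0$. Expectations in this appendix include this prior. A lower bound on them is a lower bound on the worst case.

\begin{lemma}{\bf\emph{(Error caused by one coin)}}\label{lem:coin}
Fix $\ell$, $t$ and the schedule. Suppose that $f_t(s_t^\ell)=\theta_e\,\omega+\widetilde f$, where $e$ and the vector $\omega$ are fixed and $\widetilde f$ depends only on the other coin means. If coin $e$ has been tossed $J$ times so far, then every learner satisfies
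\[
\E\big[\|y_t^\ell-f_t(s_t^\ell)\|^2\,\big|\,\mathrm{schedule}\big]\ge\frac{b}{b+1}\cdot\frac{\|\omega\|^2}{b+J}.
\]
\end{lemma}
\begin{proof}
Reveal the schedule and all past tosses. The coin means remain independent under the posterior. So the error is at least $\|\omega\|^2$ times the expected posterior variance of $\theta_e$. The prior variance is $1/(b+1)$. If $S$ is the sum of the $J$ tosses, the posterior mean is $S/(b+J)$, and $\E S^2=J(b+J)/(b+1)$. The expected posterior variance is therefore
\[
\frac1{b+1}\Big(1-\frac J{b+J}\Big)=\frac{b}{(b+1)(b+J)}.\qedhere
\]
\end{proof}

\begin{lemma}{\bf\emph{(Lower bound on the rate)}}\label{lem:cyc}
For a nondegenerate plant there are plant constants $c$ and $T_0\ge2T_1$ such that $\mc M_\tau(d,T,L)\ge c\,d\tau\log(1+TL/(d\tau))$ whenever $\min\{T,d\tau\}\ge T_0$.
\end{lemma}
\begin{proof}
Take $v,\gamma,j_0,T_1$ from Lemma \ref{lem:gap}(iii). Choose $T_0\ge2T_1$ with $\alpha\rho^{T_0}/(1-\rho)\le\gamma/4$. Let $b=1$ and $N=d\tau$, and index the coins by $0,\dots,N-1$.

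In each episode draw $e_0$ uniformly from $\{0,\tau,\dots,(d-1)\tau\}$, and put $e_t=(e_0+t)\bmod N$. The state $s_t$ has label $i_t=\lfloor e_t/\tau\rfloor$. The direction of $s_0$ is $v$. The direction of $s_{t+1}$ is $\xi v$, where $\xi$ is a toss of coin $e_t$. Since $e_t=\tau i_t+(t\bmod\tau)$, the kernel depends only on the label and on $t\bmod\tau$. Each $i_t$ is uniform. So the environment is excited and has period $\tau$.

In this environment,
\[
f_t(s_t)=\delta_s\sum_ja_{i_{t+j}}\theta_{e_{t+j-1}}\Gamma_{t,j}v .
\]
Let $t\le T-T_1$ and $e=e_{t+j_0-1}$. Since $N\ge j_0$, coin $e$ occurs at the lags $j_0,j_0+N,j_0+2N,\dots$. Its coefficient $\omega$ therefore satisfies
\[
\|\omega\|\ge\delta_s\big(\gamma/2-\alpha\rho^N/(1-\rho)\big)\ge\delta_s\gamma/4 .
\]

Each earlier episode tosses this coin at most $\lceil T/\tau\rceil/d\le2T/N$ times on average. The current episode has tossed it at most $1+t/N$ times. With $k=(\ell-1)T+t$, we get $\E J\le1+2k/N$. Lemma \ref{lem:coin} and Jensen's inequality give
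\begin{align}\label{eq:step}
\E\|y_t^\ell-f_t(s_t^\ell)\|^2\ge\frac{\delta_s^2\gamma^2}{64(1+k/N)} .
\end{align}
The steps $t\le T-T_1$ cover at least the first half of each episode, and the right side decreases in $k$. Hence
\[
\E\mc R(L)\ge\frac{\delta_s^2\gamma^2}{128}\sum_{k=0}^{TL-1}\frac1{1+k/N}\ge\frac{\delta_s^2\gamma^2}{128}N\log\Big(1+\frac{TL}N\Big).\qedhere
\]
\end{proof}

Taking $\tau=T$ and using Theorem \ref{thm:upper} proves \eqref{eq:rate}. For $\tau=T$, inequality \eqref{eq:step} also gives $\E\Delta_\ell\ge c\,Td/(d+\ell)$. This is the stated lower bound on the number of episodes.

For the constant, let $r_{t,k}$ be the maximum in \eqref{eq:ups} with the sum restricted to $j\le k$. Put $\Upsilon_k=\sum_{t<T}r_{t,k}^2$.

\begin{lemma}{\bf\emph{(Lower bound on the constant)}}\label{lem:block}
For every $b>0$ and every integer $k\ge1$ with $d'=d-2k+2\ge1$,
\[
\mc M(d,T,L)\ge\frac b{b+1}\,\Upsilon_k\,d'\log\Big(1+\frac L{bkd'}\Big).
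\]
\end{lemma}
\begin{proof}
By convexity, there are unit vectors $v_{t,1},\dots,v_{t,k}$ with $\delta_s\|\sum_{j\le k}\Gamma_{t,j}v_{t,j}\|=r_{t,k}$. For $t<0$ choose arbitrary unit vectors. Call $d'$ of the labels \emph{free}. Name the remaining labels $(\xi,j)$, with $\xi=\pm1$ and $1\le j<k$. There is one coin for each time $t<T$ and each free label $i$.

If $s_t$ has free label $i$, toss coin $(t,i)$ and call the result $\xi$. For $j=1,\dots,k$, the state $s_{t+j}$ has direction $\xi v_{t,j}$. Its label is $(\xi,j)$ if $j<k$, and a fresh uniform free label if $j=k$. The law of each transition is determined by the time and the current label.

To start an episode, draw $j$ uniformly from $\{0,\dots,k-1\}$. If $j=0$, give $s_0$ a uniform free label. Otherwise give it the label $(\xi,j)$ with a fair sign $\xi$. The direction of $s_0$ is any fixed unit vector. Every label then has positive probability at every time, and each free label has probability $1/(kd')$. The schedule consists of the initial labels and the free labels drawn later.

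Suppose that $s_t^\ell$ has free label $i$. The label at time $t+k$ is uniform whatever the toss. So the law of the states after time $t+k$ does not involve $\theta_{t,i}$. For $j\le k$, the mean of $s_{t+j}$ is affine in $\theta_{t,i}$ with slope $\overline a_j\delta_sv_{t,j}$, where $\overline a_j$ is an average of the numbers $a_i$. Lemma \ref{lem:coin} therefore applies with
\[
\omega_t=\delta_s\sum_{j\le k}\overline a_j\Gamma_{t,j}v_{t,j}.
\]
The number $J$ of earlier tosses of this coin has mean $(\ell-1)/(kd')$, and the label at time $t$ is free with probability $1/k$. Jensen's inequality gives
\[
\E\Delta_\ell\ge\frac b{b+1}\cdot\frac{d'}{bkd'+\ell-1}\sum_{t<T}\|\omega_t\|^2 .
\]
Sum over $\ell$ and compare with an integral. Finally, let all $a_i$ tend to one, as the supremum over $(\mc S,\phi)$ permits. Then $\|\omega_t\|\to r_{t,k}$.
\end{proof}

We can now prove \eqref{eq:sharp}. Lemma \ref{lem:gap}(ii) gives $\Upsilon-\Upsilon_k\le2T\alpha^2\delta_s^2\rho^k/(1-\rho)^2$. Lemma \ref{lem:gap}(iii) gives $\Upsilon\ge T\delta_s^2\gamma^2/2$ for $T\ge T_0$. Hence $\Upsilon_k\ge(1-C\rho^k)\Upsilon$ for a plant constant $C$.

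For fixed $b$ and $k$, Lemma \ref{lem:block} shows that the lower limit of the ratio in \eqref{eq:sharp} is at least $(1-C\rho^k)b/(b+1)$, uniformly in $T\ge T_0$. Let $b$ and $k$ tend to infinity. The upper limit is at most one, by \eqref{eq:mean} and $\beta_L\le d+d\log(L/d)$. \qed

\section{Proof of Theorem \ref{thm:periodic}}\label{app:periodic}
The lower bound is Lemma \ref{lem:cyc}. For the upper bound we use the Kiefer--Wolfowitz theorem \cite{KW}. It states that a compact set $\mc K$ spanning $\real^d$ carries a finitely supported probability measure whose second moment matrix $\Phi$ is invertible and satisfies $v^\T\Phi^{-1}v\le d$ for all $v\in\mc K$.

Apply this to the closure of $\phi(\mc S)$, which we may assume spans $\real^d$. With $\Lambda_0=d\Phi$, we have for all $s$ and $\Theta$
\begin{align}\label{eq:design}
\phi(s)^\T\Lambda_0^{-1}\phi(s)\le1,\qquad \tr(\Theta^\T\Lambda_0\Theta)\le d\sup_{s'\in\mc S}\|\Theta^\T\phi(s')\|^2 .
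\end{align}

\emph{The learner.} For each lag $j$, let $\tau_j=\tau\lceil j/\tau\rceil$. Divide the pairs $(\ell,t)$ with $t+j\le T$ into classes according to $t\bmod\tau_j$. In each class, run the forecaster of Lemma \ref{lem:vaw} in chronological order, with features $\phi(s_t^\ell)$ and targets $s_{t+j}^\ell$. Since $\tau_j\ge j$, each target is observed before the next forecast in its class is needed. Project the forecast onto the ball of radius $\delta_s$ and call the result $\widehat s_{t,j}^\ell$. Apply \eqref{eq:input} with $y_t^\ell=\sum_j\Gamma_{t,j}\widehat s_{t,j}^\ell$.

\emph{One class.} By periodicity, the function $\overline s_{t,j}(s)=\E[s_{t+j}\,|\,s_t=s]$ is the same throughout a class. It is linear in $\phi(s)$ and has norm at most $\delta_s$. Suppose that the class has $N$ members. We have
\[
\phi_i^\T\Lambda_i^{-1}\phi_i=1-\frac{\det\Lambda_{i-1}}{\det\Lambda_i}\le\log\frac{\det\Lambda_i}{\det\Lambda_{i-1}} .
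\]
By \eqref{eq:design} and the arithmetic--geometric mean inequality, these terms sum to at most $d\log(1+N/d)$.

The vector $s_{t+j}^\ell-\overline s_{t,j}(s_t^\ell)$ is centered given the history at step $t$. Taking expectations in Lemma \ref{lem:vaw} therefore gives
\[
\E\sum_{\text{class}}\|\widehat s_{t,j}^\ell-\overline s_{t,j}(s_t^\ell)\|^2\le\delta_s^2\min\{4N,\ d+d\log(1+N/d)\}\le6\delta_s^2d\log(1+N/d).
\]
The bound $4N\delta_s^2$ comes from the projection. For the last inequality, use the first term of the minimum when $N\le d$ and the second when $N>d$.

\emph{Summation.} Lag $j$ has $\tau_j$ classes of total size at most $TL$, and $\tau\le\tau_j\le j\tau$. By concavity, its total mean square error is at most
\[
E_j=6\delta_s^2\,j\,d\tau\log\big(1+TL/(d\tau)\big).
\]
Since $f_t=\sum_j\Gamma_{t,j}\overline s_{t,j}$, Lemma \ref{lem:gap} and Minkowski's inequality give $\E\mc R(L)\le(\sum_j\alpha\rho^j\sqrt{E_j})^2$. The theorem follows because $(\sum_j\rho^j\sqrt j)^2\le(\sum_j\rho^j)(\sum_jj\rho^j)\le(1-\rho)^{-3}$. \qed

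\section{Proof of Theorem \ref{thm:local}}\label{app:local}

\subsection{Upper bound}
\emph{A countable family of forecasters.} An \emph{expert} is specified by a finite list of triples $(k_j,a_j,g_j)$ and by rational $d\times m$ matrices $C_{t,j}$. Here $a_j$ is a monomial in the coordinates of $s_{0:k_j}$, and $g_j$ is a monomial in those of $s_{k_j+1}$. Enumerate the experts as $e=1,2,\dots$.

In episode $\ell$, let $\widehat\E$ be the average over the $N=\ell-1$ earlier paths, and put $\widehat\Phi_k=\widehat\E[\phi(s_k)\phi(s_k)^\T]$. The expert computes
\begin{align*}
\widehat\zeta_j&=\widehat\E[a_jg_j]-\widehat\E[a_j\phi(s_{k_j})^\T]\,\widehat\Phi_{k_j}^\dagger\,\widehat\E[\phi(s_{k_j})g_j],\\
\widehat\Theta_t&=\widehat\Phi_t^\dagger\,\widehat\E[\phi(s_t)z_t^\T]-\sum_jC_{t,j}\widehat\zeta_j,
\end{align*}
and forecasts $\clip_t(\widehat\Theta_t^\T\phi(s_t^\ell))$. Expert $0$ is Algorithm \ref{alg}. Expert $e$ copies expert $0$ in the episodes $\ell\le e$, so each episode involves finitely many distinct forecasts. All forecasts depend only on the exogenous states.

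Fix an expert $e\ge1$ and an excited $\PP$, and write $\zeta_j=\zeta_{k_j,a_j,g_j}$. The matrix $\widehat\Theta_t$ is a function of $\widehat\E Z$ for a bounded random vector $Z$ of finite dimension. This function is smooth near $\E Z$. Its value there is $\Theta_t$, because $\E\zeta_j=0$. Differentiating the two formulas shows that, when $\widehat\E Z$ is in a small fixed ball around $\E Z$,
\[
\widehat\Theta_t-\Theta_t=\widehat\E\Big[\Phi_t^{-1/2}\psi_t-\sum_jC_{t,j}\zeta_j\Big]+\mc O\big(\|\widehat\E Z-\E Z\|^2\big).
\]
We have $\E\|\widehat\E Z-\E Z\|^4=\mc O(N^{-2})$. In particular, the ball is left with probability $\mc O(N^{-2})$, and on that event the clipped forecast has bounded error. Inside the ball, the mean square forecast error at step $t$ is at most $\|\Phi_t^{1/2}(\widehat\Theta_t-\Theta_t)\|_{\mathrm F}^2$. The expected suboptimality of the expert is thus at most $\mc C_e(\PP)/N+\mc O(N^{-3/2})$, where
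\[
\mc C_e(\PP)=\sum_{t<T}\E\Big\|\psi_t-\Phi_t^{1/2}\sum_jC_{t,j}\zeta_j\Big\|_{\mathrm F}^2 .
\]
Its expected regret is at most $\mc C_e(\PP)\log L+\mc O(1)$.

On $\mc U_\varepsilon(\PP)$, the density of the path with respect to $\PP$ lies between $(1-\varepsilon)^T$ and $(1+\varepsilon)^T$. For small $\varepsilon$, the estimates above therefore hold uniformly on $\mc U_\varepsilon(\PP)$. Also, $\mc C_e$ is a continuous function of finitely many moments of bounded variables. So its supremum over $\mc U_\varepsilon(\PP)$ tends to $\mc C_e(\PP)$ as $\varepsilon\downarrow0$.

The states are bounded, so polynomials are dense in each of the $L^2$ spaces involved. The variable \eqref{eq:zeta} is bilinear in $(a,g)$. It is $L^2$-continuous in either argument when the other is fixed and bounded. Hence the variables built from monomials span a dense subspace of $\mc N$, and
\begin{align}\label{eq:inf}
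\inf_{e\ge1}\mc C_e(\PP)=\mc C(\PP).
\end{align}

\emph{Aggregation.} Let $\mathbf y^{e,\ell}$ be the stacked forecast of expert $e$ in episode $\ell$, and put $\eta=1/(8\Ub)$. The learner's forecast $\mathbf y^\ell$ is the average of the $\mathbf y^{e,\ell}$ with weights proportional to
\[
2^{-e-1}\exp\Big(-\eta\sum_{i<\ell}\|\mathbf y^{e,i}-\mathbf z^i\|^2\Big).
\]
The weights are known when the episode starts, so this rule is causal. Let $S_\ell$ be their sum, and note that $S_1=1$.

The map $\mathbf y\mapsto\exp(-\eta\|\mathbf y-\mathbf z\|^2)$ is concave where $\|\mathbf y-\mathbf z\|^2\le1/(2\eta)=4\Ub$. Jensen's inequality gives $\exp(-\eta\|\mathbf y^\ell-\mathbf z^\ell\|^2)\ge S_{\ell+1}/S_\ell$. Multiplying over $\ell$, we obtain for every $e$
\[
\sum_{\ell\le L}\|\mathbf y^\ell-\mathbf z^\ell\|^2\le\sum_{\ell\le L}\|\mathbf y^{e,\ell}-\mathbf z^\ell\|^2+8\Ub(e+1)\log2 .
\]
Subtract $\sum_\ell\|\mathbf f^\ell-\mathbf z^\ell\|^2$ and take expectations, as after \eqref{eq:Y}. The expected regret exceeds that of expert $e$ by at most $8\Ub(e+1)\log2$. The choice $e=0$ gives the bound $\Upsilon\beta_L+6\Ub$. The other choices, together with \eqref{eq:inf}, give \eqref{eq:locup}.

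\subsection{Lower bound}
Let $\PP$ be interior. We may assume that $\mc C(\PP)>0$. For Borel sets $E$ we have $\Phi_k\mu_k(E)=\E[\phi(s_k)\mathbf 1\{s_{k+1}\in E\}]$. So $\mu_k$ has a bounded density with respect to $\nu_{k+1}$. It follows that $\PP_k(ds'\,|\,s)=p_k(s,s')\nu_{k+1}(ds')$, where $p_k$ is bounded and $p_k(s,\cdot)\ge\kappa$ almost everywhere for each $s$.

Let $\mc T\subset L^2$ be the linear space of variables
\begin{align}\label{eq:score}
\sigma=\sum_{k<T}\frac{\phi(s_k)^\T v_k(s_{k+1})}{p_k(s_k,s_{k+1})},\qquad v_k:\mc S\to\real^d\text{ bounded},\quad\int v_k\,d\nu_{k+1}=0 .
\end{align}
The $k$th summand is centered given $s_{0:k}$.

\begin{lemma}{\bf\emph{(Tangent space)}}\label{lem:tan}
The closure of $\mc T$ is $\{\xi\in L^2:\ \xi\perp\mc N,\ \E[\xi\,|\,s_0]=0\}$.
\end{lemma}
\begin{proof}
Martingale differences at different steps are orthogonal. For $\sigma$ as in \eqref{eq:score}, conditioning on $s_{0:k}$ therefore gives
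\[
\E[\sigma\zeta_{k,a,g}]=\E\big[(a-\Pi_ka)\phi(s_k)^\T\big]\int g\,v_k\,d\nu_{k+1}=0 .
\]
This proves one inclusion.

Conversely, let $\xi$ belong to the stated set. Then $\xi=\sum_{k<T}\xi_k$, with $\xi_k=\E[\xi\,|\,s_{0:k+1}]-\E[\xi\,|\,s_{0:k}]$. Let $Q_k$ be the product of the law of $s_{0:k}$ and $\nu_{k+1}$. For all bounded $a$ and $g$,
\[
0=\E[\xi\zeta_{k,a,g}]=\E[\xi_k(a-\Pi_ka)g]=\int\xi_kp_k\,(a-\Pi_ka)\,g\,dQ_k .
\]
The function $\xi_kp_k$ lies in $L^2(Q_k)$ because $p_k$ is bounded. The functions $a-\Pi_ka$ are dense among the square-integrable functions of $s_{0:k}$ that are orthogonal to $\phi(s_k)$. Hence $\xi_kp_k=\phi(s_k)^\T v_k(s_{k+1})$ for some $v_k\in L^2(\nu_{k+1};\real^d)$.

From $\E[\xi_k\,|\,s_{0:k}]=0$ and $\Phi_k\succ0$, we get $\int v_k\,d\nu_{k+1}=0$. Approximate $v_k$ in $L^2(\nu_{k+1})$ by bounded centered functions. Since $p_k\ge\kappa$ and $\phi$ is bounded, the resulting elements of $\mc T$ converge to $\xi$.
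\end{proof}

\emph{A finite-dimensional submodel.} The entries of $\psi_t$ and the elements of $\mc N$ are centered given $s_0$. By Lemma \ref{lem:tan}, $\psi_t-\Pi_{\mc N}\psi_t$ is the projection of $\psi_t$ onto the closure of $\mc T$. We can therefore choose orthonormal $\sigma_1,\dots,\sigma_q\in\mc T$ for which
\[
\mc C'=\sum_{t<T}\sum_{i\le q}\|\E[\psi_t\sigma_i]\|_{\mathrm F}^2
\]
is positive and as close to $\mc C(\PP)$ as we wish. Let $v_{k,i}$ represent $\sigma_i$ in \eqref{eq:score}. For $\theta\in[-h,h]^q$, define $\PP^\theta$ by keeping the initial law and setting
\[
\mu_k^\theta(ds')=\mu_k(ds')+\sum_i\theta_iv_{k,i}(s')\,\nu_{k+1}(ds').
\]
For small $h>0$, this defines probability kernels, and $\PP^\theta\in\mc U_\varepsilon(\PP)$. The density $\varrho_\theta$ of the path with respect to $\PP$ is a polynomial in $\theta$ with bounded coefficients. It satisfies $\varrho_\theta=1+\sum_i\theta_i\sigma_i+\mc O(h^2)$. The Fisher information $I(\theta)$ of one path is thus continuous, and $I(0)$ is the identity.

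Let $\Theta_t(\theta)$ be the coefficient of $f_t$ under $\PP^\theta$. It solves
\[
\E\big[\varrho_\theta\,\phi(s_t)(z_t-\Theta_t(\theta)^\T\phi(s_t))^\T\big]=0 .
\]
Let $\chi(\theta)$ stack the entries of $\Phi_t^{1/2}\Theta_t(\theta)$ over $t$, with $\Phi_t$ computed under $\PP$. Let $J(\theta)$ be the Jacobian of $\chi$. Differentiating the last display gives $\Phi_t^{1/2}\partial_i\Theta_t(0)=\E[\psi_t\sigma_i]$. Hence $J_0=J(0)$ satisfies $\|J_0\|_{\mathrm F}^2=\mc C'$.

\emph{Reduction to estimation.} Fix a learner and an episode $\ell$. Its forecast $y_t^\ell$ is a function of the earlier paths $\mc D$, of $s_{0:t}^\ell$, and of independent variables whose law does not depend on $\theta$. Replacing $y_t^\ell$ by $\clip_t(y_t^\ell)$ can only decrease the expression in Lemma \ref{lem:gap}(i), so we take it to be bounded.

Let $\widehat\chi(\mc D)$ stack the matrices $\Phi_t^{-1/2}\E_{\PP}[\phi(s_t^\ell)(y_t^\ell)^\T\,|\,\mc D]$. Use $\varrho_\theta\ge1-\mc O(h)$ for the current path, and then Bessel's inequality. This gives
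\[
\E_{\PP^\theta}\Delta_\ell\ge(1-\mc O(h))\,\E_{\PP^\theta}\|\widehat\chi-\chi(\theta)\|^2 .
\]

\emph{The van Trees argument.} Following \cite{GL}, draw $\theta$ from the density $\pi(\theta)=\prod_i\frac{15}{16h}(1-\theta_i^2/h^2)^2$ on the cube. This density vanishes on the boundary and has finite Fisher information. From here on, expectations include this prior. Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $(\theta,\mc D)$. Integration by parts and independence of the paths give
\begin{align*}
\E\langle\widehat\chi-\chi(\theta),J_0S\rangle&=\E\,\tr(J_0^\T J(\theta)),\\
\E\|J_0S\|^2&=(\ell-1)\,\E\,\tr(J_0I(\theta)J_0^\T)+\E\|J_0\nabla\log\pi(\theta)\|^2 .
\end{align*}
Both expected traces tend to $\mc C'$ as $h\to0$. The last term is a finite number $C_h$. By the Cauchy--Schwarz inequality,
\[
\E\Delta_\ell\ge\frac{(\mc C')^2-o_h(1)}{(\ell-1)(\mc C'+o_h(1))+C_h},
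\]
where the terms $o_h(1)$ vanish as $h\to0$ and depend on neither $\ell$ nor the learner.

Sum over $\ell\le L$, divide by $\log L$, and let $L\to\infty$. The left side of \eqref{eq:loclow} is at least $\mc C'-o_h(1)$. Letting $h\to0$ and then $\mc C'\to\mc C(\PP)$ completes the proof. \qed

\end{document}
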